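# Dual Coupled Diffusion without Strong Convexity: An Exact Convergence Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work studies dual coupled diffusion, a first-order method for agents whose overlapping sub-networks share affine constraints. Its known guarantees require strongly convex costs. Here the costs are only convex and may be nonsmooth. We assume that a saddle point exists, that the sub-networks are undirected and connected, and that the step-sizes obey a local bound that contains the known range. The algorithm then converges from every admissible initialization if, and only if, an explicit resonance is absent. When each constraint involves at least two agents, resonance is absent for almost all primal step-sizes. Without resonance, convergence is linear for piecewise linear-quadratic costs, including linear programs. When each sub-network contains a relay agent, the mean squared residual over $n$ iterations is $O(n^{-1/2})$, and this exponent is sharp. For smooth strongly convex costs, a linear rate is obtained with no rank condition, together with a matching worst-case lower bound for common step-sizes.**

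## I. Introduction

The subject of this work is the problem

$$\underset{w_1,\dots,w_K}{\text{minimize}}\ \sum_{k=1}^K F_k(w_k)\quad\text{subject to}\quad\sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\quad e=1,\dots,E,\tag{1}$$

where $F_k=J_k+R_k$ is private to agent $k$, and constraint $e$ is handled by the sub-network $\mathcal C_e$. Alghunaim, Yuan, and Sayed [1] proposed dual coupled diffusion for this problem. Their main theorem assumes that $R_k=0$ and that $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient. It gives convergence for primal and dual step-sizes

$$\mu<\frac1{2\delta-\nu},\qquad \eta<\frac{\nu}{\|\mathcal B\|^2},\tag{2}$$

where $\mathcal B$ collects the matrices $B_{e,k}$.

This range is empty when $\nu=0$, and there is a reason to expect failure. With one agent, the algorithm is the Arrow–Hurwicz iteration, which can circle forever on a linear program [10]. We show that a network behaves differently. Disagreement between dual copies dissipates energy, so an oscillation survives only if the agents that carry it have exactly the same frequency.

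**Notation.** We write $\operatorname{col}\{\cdot\}$ for stacking, $X^\dagger$ for the pseudo-inverse, $\lambda^+_{\min}$ for the least nonzero eigenvalue, $\|a\|_X^2=a^*Xa$, and $\mathrm j=\sqrt{-1}$. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the margin $\epsilon$ in (4) unless stated otherwise.

### A. Problem Formulation

Let $N_e=|\mathcal C_e|$ and $\mathcal E_k=\{e:k\in\mathcal C_e\}$.

**Assumption 1. (Cost function):** Each $J_k$ is convex with $\delta_k$-Lipschitz gradient, where $\delta_k>0$. Each $R_k$ is proper, closed, and convex. ■

**Assumption 2. (Sub-networks):** Each $\mathcal C_e$ is undirected and connected. Its combination matrix $A_e$ is symmetric, doubly stochastic, and primitive. ■

**Assumption 3. (Saddle point):** The Lagrangian of (1) has a saddle point. ■

**Example 1. (Dispatch with linear prices)** Two generators meet a unit demand. They minimize $w_1+\pi w_2$ subject to $w_1+w_2=1$ and $w_1,w_2\ge0$, for a price $\pi\ge1$. No cost is strongly convex, so (2) does not apply. Section IV settles this example. ■

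### B. Related Work and Main Contributions

The closest work is the journal version [2] of [1]. It adds the terms $R_k$ but keeps strong convexity. Its linear rate requires that $R_k=0$ and that each $\operatorname{col}\{B_{e,k}\}_{e\in\mathcal E_k}$ have full row rank. The methods in [3]–[5] weaken the rank condition by changing the algorithm, and they also assume strong convexity. Methods based on ADMM [8], [9] treat costs that are not strongly convex, through different recursions. For one constraint and smooth strongly convex costs, optimal complexities are obtained in [6] with nested accelerated loops; see also [7].

For the centralized iteration, linear convergence under conditions like (2) is proved in [11]. An ergodic rate for matrix games, together with last-iterate counterexamples, appears in [12]. Guarantees on bounded domains are reported in [13]. In continuous time, Holding and Lestas [14] showed that the limiting trajectories of saddle-point dynamics are linear. That idea guides the proof of Theorem 1. We also use Zames–Falb multipliers [15], which were applied to optimization in [17], the homotopy argument of [16], and the conserved energy of alternating descent-ascent [18].

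Under Assumptions 1–3 and the step-size bound (4), the contributions are as follows.

(a) We give a necessary and sufficient condition for convergence (Theorem 1). It holds if each sub-network has one strictly convex agent. If every $N_e\ge2$, it holds for almost all primal step-sizes.

(b) Under that condition, convergence is linear for piecewise linear-quadratic costs (Theorem 2).

(c) If each sub-network has a relay, we obtain a sharp residual rate for general convex costs (Theorem 3).

(d) For smooth strongly convex costs, we remove the rank condition of [2] and improve its complexity to the best order that common step-sizes allow in the worst case (Theorem 4 and Proposition 2).

## II. Algorithm Development

### A. Dual Coupled Diffusion

The recursion is that of [1], [2], with a step-size $\mu_k>0$ for each agent and $\eta_e>0$ for each constraint. Let $\bar A_e=\frac12(I+A_e)=[\bar a_{e,sk}]$.

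**Algorithm (Dual Coupled Diffusion).** For $i\ge1$, every agent $k$, and all $e\in\mathcal E_k$:

$$\begin{aligned}
w_{k,i}&=\operatorname{prox}_{\mu_kR_k}\Big(w_{k,i-1}-\mu_k\nabla J_k(w_{k,i-1})-\mu_k\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}y^e_{k,i-1}\Big),\\
\psi^e_{k,i}&=y^e_{k,i-1}+\eta_e\big(B_{e,k}w_{k,i}-b_e/N_e\big),\\
\phi^e_{k,i}&=\psi^e_{k,i}+y^e_{k,i-1}-\psi^e_{k,i-1},\\
y^e_{k,i}&=\sum_{s\in\mathcal C_e}\bar a_{e,sk}\phi^e_{s,i}.
\end{aligned}\tag{3}$$

An initialization is *admissible* if $\sum_{k\in\mathcal C_e}(\psi^e_{k,0}-y^e_{k,0})=0$ for every $e$. The choice $\psi_0=y_0$ of [1] is admissible, and only admissible initializations are considered below.

**Assumption 4. (Step-sizes):** For some $\epsilon\in(0,0.1]$ and all $k$,

$$\mu_k\Big(\delta_k+\Big\|\sum_{e\in\mathcal E_k}\eta_eB_{e,k}^{\mathsf T}B_{e,k}\Big\|\Big)\le2(1-\epsilon).\tag{4}$$

■

Such an $\epsilon$ exists whenever every left side is below 2. This includes all of (2), because $(\delta+\nu)/(2\delta-\nu)\le2$. The constant 2 cannot be raised, since an unconstrained coordinate of curvature $\delta_k$ diverges when $\mu_k\delta_k>2$.

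### B. Network Recursion

Stack the primal variables into $w$, and the dual copies into $y$ and $\psi$. Let $\mathcal Bw=\operatorname{col}\{B_{e,k}w_k\}$ and $b=\operatorname{col}\{b_e/N_e\}$, over all $e$ and $k\in\mathcal C_e$. Let $D_\mu$ and $D_\eta$ be the diagonal step-size matrices, and let $\bar{\mathcal A}=\operatorname{blkdiag}\{\bar A_e\otimes I\}$.

The eigenvalues of $\bar{\mathcal A}$ lie in $(0,1]$. Let $\Pi$ be the orthogonal projector onto the *consensus vectors*, whose copies agree within each $\mathcal C_e$. Define

$$V=(\bar{\mathcal A}^{-1}-I)^{1/2},\qquad G=D_\eta^{1/2}\mathcal BD_\mu^{1/2},\qquad\lambda=\lambda^+_{\min}(I-\bar{\mathcal A}),$$

with $\lambda=1$ if $\bar{\mathcal A}=I$. Then $V\Pi=0$ and $V^2\succeq\lambda(I-\Pi)$, and $D_\eta$ commutes with $V$ and $\Pi$.

With $p_i=\psi_i-y_i$, the last three lines of (3) become

$$y_i=y_{i-1}+D_\eta(\mathcal Bw_i-b)-p_i,\qquad p_i=p_{i-1}+V^2y_i.\tag{5}$$

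Admissibility means $p_0\in\operatorname{range}V$. The algorithm is therefore $\xi_i=\Phi(\xi_{i-1})$ for a continuous map $\Phi$ of the state

$$\xi=\big(D_\mu^{-1/2}w,\ D_\eta^{-1/2}y,\ V^\dagger D_\eta^{-1/2}p\big).$$

Let $\mathcal S$ be the set of fixed points of $\Phi$, and let $\operatorname{dist}(\xi)$ be the distance to $\mathcal S$.

## III. Main Results

Assumptions 1–4 hold throughout this section. The first lemma is essentially [1, Lemma 2].

**Lemma 1. (Optimality condition):** *A state is fixed if, and only if, $y$ is a consensus vector that forms a saddle point with $w$, and $p=D_\eta(\mathcal Bw-b)$. Thus $\mathcal S$ is an injective affine image of the convex set of saddle points.*

*Proof:* By (3) and (5), a state is fixed exactly when $Vy=0$, $-\mathcal B^{\mathsf T}y\in\partial(\sum_kF_k)(w)$, and $p=D_\eta(\mathcal Bw-b)$. This $p$ lies in $\operatorname{range}V$ exactly when $\Pi(\mathcal Bw-b)=0$, which is the constraint in (1). ■

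Fix $\xi^\star\in\mathcal S$ and introduce the error $z_i=\xi_i-\xi^\star=(u_i,v_i,x_i)$. Let $f(u)$ and $h(u)$ be $\sum_kJ_k$ and $\sum_kR_k$, evaluated at $w^\star+D_\mu^{1/2}u$, minus their supporting affine functions at $w^\star$. For $\sum_kR_k$, use the subgradient $-\operatorname{col}\{\nabla J_k(w_k^\star)\}-\mathcal B^{\mathsf T}y^\star$. Both functions are convex, nonnegative, and zero at the origin. With $g_i=\nabla f(u_i)$ and some $r_i\in\partial h(u_i)$, the errors satisfy

$$u_i-u_{i-1}+g_{i-1}+r_i+G^{\mathsf T}v_{i-1}=0,\tag{6a}$$

$$v_i-v_{i-1}=Gu_i-Vx_i,\tag{6b}$$

$$x_i-x_{i-1}=Vv_i.\tag{6c}$$

With $L=\operatorname{blkdiag}\{\mu_k\delta_kI\}$, condition (4) reads $L+G^{\mathsf T}G\preceq2(1-\epsilon)I$. Convexity gives $0\le f(u_i)\le\langle u_i,g_i\rangle$ and $0\le h(u_i)\le\langle u_i,r_i\rangle$.

The main estimate comes from testing (6a) against a weighted sum of past and future iterates. The next lemma supplies the weights. Put $\zeta=e^{-\mathrm j\theta}$ and $q=|1-\zeta|^2$.

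**Lemma 2. (Multiplier):** *There is an absolutely convergent series $M(\theta)=m_0-\sum_{\ell\ne0}m_\ell\zeta^\ell$, depending only on $\epsilon$, with $m_\ell\ge0$, $m_1>0$, and $m_*:=M(0)>0$, that has the following properties. The functions $P=\operatorname{Re}M$ and $Q=\operatorname{Re}[\bar M(1-\zeta)]$ satisfy*

$$P\ge m_*,\qquad0\le2Q\le qP,\qquad|\bar M\zeta-M|^2\le2PQ,\tag{7}$$

*and $Q=0$ wherever $q\le2(1-\epsilon)$.*

*Proof:* See Appendix A. ■

**Lemma 3. (Primal-dual bound):** *There is a constant $c_\epsilon\ge1$, depending only on $\epsilon$, such that for every fixed point and every initialization,*

$$\sup_{i\ge0}\|z_i\|^2+\sum_{i\ge1}\Big(\langle u_i,g_i\rangle+\langle u_i,r_i\rangle+\|Vv_i\|^2\Big)\le c_\epsilon^2\|z_0\|^2.\tag{8}$$

*Proof:* See Appendix B. ■

In particular, every fixed point is stable:

$$\|\Phi^n(\xi)-\xi^\star\|\le c_\epsilon\|\xi-\xi^\star\|\quad\text{for all }n,\ \xi,\text{ and }\xi^\star\in\mathcal S.\tag{9}$$

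### A. Convex Costs

Choose $(w^\circ,\{y^{e,\circ}\})$ in the relative interior of the set of saddle points. Put $\sigma_k^\circ=-\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}y^{e,\circ}$ and define

$$\begin{aligned}
\mathcal T_k&=\{a:\ \sigma_k^\circ\in\partial F_k(w_k^\circ+ta)\text{ for all small }|t|\},\\
\mathcal U_k&=\{a':\ \sigma_k^\circ+ta'\in\partial F_k(w_k^\circ)\text{ for all small }|t|\}.
\end{aligned}$$

These sets are subspaces by convexity, and they are orthogonal by monotonicity of $\partial F_k$. They do not depend on the step-sizes. If $F_k$ is strictly convex, then $\mathcal T_k=\{0\}$. If $F_k$ is differentiable, then $\mathcal U_k=\{0\}$.

**Definition 1. (Resonance):** The step-sizes are *resonant* if there are $\omega>0$, vectors $a_k\in\mathcal T_k$, and vectors $\beta^e$, not all of the latter zero, such that for every $k$,

$$\eta_eB_{e,k}a_k=\beta^e\ \ (e\in\mathcal E_k),\qquad\sum_{e\in\mathcal E_k}B_{e,k}^{\mathsf T}\beta^e-\frac{\omega}{\mu_k}a_k\in\mathcal U_k.\tag{10}$$

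■

**Theorem 1. (Convergence):** *Suppose Assumptions 1–4 hold. If the step-sizes are not resonant, then from every admissible initialization $w_i$ converges to a minimizer of (1), and the dual copies converge to a common optimal multiplier. If they are resonant, then $w_i$ fails to converge from some admissible initialization.*

*Proof:* Center the errors at the fixed point associated with $(w^\circ,\{y^{e,\circ}\})$. In these coordinates, the origin is in the relative interior of $\mathcal S$. Define the closed convex sets

$$\mathcal K=\{u:f(u)=h(u)=0\},\qquad\mathcal K'=\partial h(0).$$

Note that $\nabla f=0$ on $\mathcal K$. The space $\mathcal T=\prod_k\mathcal T_k$ consists of the vectors $a$ with $ta\in\mathcal K$ for all small $|t|$. The space $\mathcal U=\prod_k\mathcal U_k$ has the same description in terms of $\mathcal K'$. After scaling by $D_\mu^{-1/2}$, resonance means that some $a\in\mathcal T$ and $\omega>0$ satisfy

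$$0\ne Ga=\Pi Ga,\qquad G^{\mathsf T}Ga-\omega a\in\mathcal U.\tag{11}$$

*Resonant case.* Put $a'=G^{\mathsf T}Ga-\omega a$. Since $a'\perp a$, we have $\omega=\|Ga\|^2/\|a\|^2<2$. Consider the scalar recursion

$$\alpha_i=\alpha_{i-1}-\omega\beta_{i-1},\qquad\beta_i=\beta_{i-1}+\alpha_i.$$

Its matrix has determinant 1 and trace $2-\omega$. A small nonzero orbit therefore stays small, and $\alpha_i$ does not converge. Set

$$u_i=\alpha_ia,\quad v_i=\beta_iGa,\quad x_i=0,\quad r_i=-\beta_{i-1}a'.$$

Then $u_i\in\mathcal K$, $r_i\in\mathcal K'$, and $r_i\perp u_i$. Hence $g_i=0$ and $r_i\in\partial h(u_i)$. These sequences solve (6).

*Nonresonant case.* By (8), the set $\Omega$ of limit points of $z_i$ is nonempty and compact, and $\Phi$ maps it into itself. By (9), it suffices to find one fixed point in $\Omega$.

For a state $z$, let $u^+$ be the next primal error and let $r(z)\in\partial h(u^+)$ be the subgradient in (6a). Both are continuous in $z$. By (8), every $z\in\Omega$ satisfies $Vv=0$, $u\in\mathcal K$, and $\langle u^+,r(z)\rangle=0$. The last equality gives $h(u^+)=0$, and then $r(z)\in\mathcal K'$.

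By the Krylov–Bogolyubov theorem, $\Omega$ carries a $\Phi$-invariant probability measure. Its support $\Lambda$ is compact and satisfies $\Phi(\Lambda)=\Lambda$. Denote the means of $u,v,x,r(z)$ by $\bar u,\bar v,\bar x,\bar r$. Then $\bar u\in\mathcal K$ and $\bar r\in\mathcal K'$. Averaging (6) gives

$$\bar r+G^{\mathsf T}\bar v=0,\qquad G\bar u=V\bar x,\qquad V\bar v=0.$$

Thus $(\bar u,0,\bar x)$ and $(0,\bar v,0)$ are fixed points. Their small negative multiples are also fixed points, because the origin is in the relative interior of $\mathcal S$. It follows that $-t\bar u\in\mathcal K$ and $-t\bar r\in\mathcal K'$ for small $t>0$.

The mean of a compactly supported measure lies in the relative interior of the convex hull of its support. For $z\in\Lambda$, we therefore have $(1+t')\bar u-t'u\in\mathcal K$ for some $t'>0$. A convex combination of this point with $-t\bar u$ is a negative multiple of $u$, so $u\in\mathcal T$. The same argument gives $r(z)\in\mathcal U$.

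Now take a two-sided orbit $\{z_i\}_{i\in\mathbb Z}$ in $\Lambda$ and put $a_i=u_i-u_{i-1}\in\mathcal T$. Along this orbit, $x_i$ is constant. Differencing (6b) once and (6a) twice gives

$$Ga_i=v_i-2v_{i-1}+v_{i-2},\qquad a_{i+1}-2a_i+a_{i-1}+G^{\mathsf T}Ga_i\in\mathcal U.\tag{12}$$

Let $\mathcal Z$ be the span of the $a_i$, and let $P_{\mathcal T}$ be the orthogonal projector onto $\mathcal T$. Since $\mathcal U\perp\mathcal T$, (12) shows that $\mathcal Z$ is invariant under the symmetric matrix $P_{\mathcal T}G^{\mathsf T}GP_{\mathcal T}$. It also shows that every $a\in\mathcal Z$ satisfies $Ga=\Pi Ga$ and $(I-P_{\mathcal T})G^{\mathsf T}Ga\in\mathcal U$.

An eigenvector in $\mathcal Z$ with a positive eigenvalue would satisfy (11). Hence $Ga_i=0$ for all $i$. By (12), the bounded sequences $v_i$ and $u_i$ are then polynomials in $i$, so they are constant. The orbit is a fixed point in $\Omega$. ■

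Call $k\in\mathcal C_e$ a *relay* for $e$ if $B_{e,k}=0$.

**Corollary 1. (Absence of resonance):**

*(a) If every sub-network contains a relay or an agent with strictly convex $F_k$, then no step-sizes are resonant.*

*(b) If every $N_e\ge2$ and the $\eta_e$ are fixed, then the resonant vectors $(\mu_1,\dots,\mu_K)$ lie in a finite union of hyperplanes.*

*Proof:* In case (a), the designated agent forces $\beta^e=0$ in (10).

In case (b), some $\beta^e\ne0$, so $a_k$ and $a_s$ are nonzero for two agents $k\ne s$. Project (10) onto $\mathcal T_k$. This shows that $\omega/\mu_k$ is a positive eigenvalue $\gamma_k$ of the compression of $\sum_e\eta_eB_{e,k}^{\mathsf T}B_{e,k}$ to $\mathcal T_k$, and likewise for $s$. Thus $\mu_k\gamma_k=\mu_s\gamma_s$. There are finitely many such pairs of eigenvalues, and they do not depend on the primal step-sizes. ■

Part (a) contains the theorem of [1]. By part (b), when every $N_e\ge2$, agents that draw their $\mu_k$ independently from densities on the range (4) solve any given convex problem with probability one.

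**Theorem 2. (Piecewise linear-quadratic costs):** *Suppose Assumptions 1–4 hold, all $J_k$ and $R_k$ are piecewise linear-quadratic, and the step-sizes are not resonant. Then every trajectory satisfies $\|\xi_i-\xi_\infty\|\le C\rho^i$ for some $\xi_\infty\in\mathcal S$, $C<\infty$, and $\rho<1$.*

*Proof:* The gradients and proximal maps are piecewise affine [19, Prop. 12.30]. Hence there is a finite arrangement of hyperplanes such that $\Phi$ is affine on each closed cell. Let $\xi_\infty$ be the limit given by Theorem 1.

We claim that, for some $n$, $\operatorname{dist}(\Phi^n\xi)\le\frac12\operatorname{dist}(\xi)$ for all $\xi$ near $\xi_\infty$. This proves the theorem, because (9) gives $\operatorname{dist}(\Phi^m\xi)\le c_\epsilon\operatorname{dist}(\xi)$ and $\|\xi_i-\xi_\infty\|\le(1+c_\epsilon)\operatorname{dist}(\xi_i)$.

Suppose the claim fails. Then there are states $\chi_n\to\xi_\infty$ with $t_n=\operatorname{dist}(\chi_n)>0$ and

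$$\operatorname{dist}(\Phi^m\chi_n)>\frac{t_n}{2c_\epsilon}\quad\text{for all }m\le n.\tag{13}$$

Let $\chi_n^\star$ be the projection of $\chi_n$ onto $\mathcal S$. Pass to a subsequence on which all $\chi_n^\star$ lie in one closed cell $X$. We may also assume that, for each hyperplane, its distance from $\chi_n^\star$ divided by $t_n$ either stays bounded or tends to infinity. Call a hyperplane *near* in the first case.

The polyhedron $\mathcal S\cap X$ and all near hyperplanes contain $\xi_\infty$. By Hoffman's bound [20], the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. So there are points $\chi_n'\in\mathcal S\cap X$ that lie on all near hyperplanes and satisfy $\|\chi_n'-\chi_n^\star\|=O(t_n)$.

For large $n$, these points lie on the same side of every other hyperplane, at distances much larger than $t_n$. Hence a single continuous, positively homogeneous map $\Psi$ satisfies

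$$\Phi(\chi_n'+z)=\chi_n'+\Psi(z)\quad\text{for }\|z\|\le s_n,\qquad s_n/t_n\to\infty.$$

By (9), every orbit of $\Psi$, once scaled down, is a translate of an orbit of $\Phi$. By Theorem 1, it converges to a fixed point of $\Psi$.

Pass to a further subsequence with $(\chi_n-\chi_n')/t_n\to z$, and let $z_\infty=\lim_m\Psi^mz$. Choose $m$ with $\|\Psi^mz-z_\infty\|<1/(2c_\epsilon)$. For large $n$, the point $\chi_n'+t_nz_\infty$ belongs to $\mathcal S$ and is within $t_n/(2c_\epsilon)$ of $\Phi^m\chi_n$. This contradicts (13). ■

The constants in Theorem 2 are not explicit. The next bound has a constant that does not depend on the costs. It concerns the residual $\|\xi_i-\xi_{i-1}\|$, which by (6) controls stationarity, feasibility, and dual disagreement at iteration $i$.

**Theorem 3. (Residual rate):** *Suppose Assumptions 1–4 hold and $\|(I-\Pi)Gu\|\ge\gamma\|Gu\|$ for all $u$ and some $\gamma>0$. This holds with $\gamma^2=1/\max_eN_e$ if every sub-network contains a relay. Then, for all $n\ge1$,*

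$$\frac1n\sum_{i=1}^n\|\xi_i-\xi_{i-1}\|^2\le\frac{C\operatorname{dist}(\xi_0)^2}{\sqrt n},\tag{14}$$

*where $C$ depends only on $\epsilon$, $\gamma$, and $\bar{\mathcal A}$.*

*Proof:* If one of $N_e$ blocks is zero, the consensus component carries at most a fraction $1-1/N_e$ of the squared norm. This gives the stated value of $\gamma$.

Center the errors at the fixed point nearest to $\xi_0$, and let $\lesssim$ also depend on $\gamma$ and $\bar{\mathcal A}$. Write $\Delta$ for the backward difference. For $i\ge2$, (6b) and (6c) give

$$G\Delta u_i=\Delta^2v_i+V^2v_i.$$

By (8), the sequences $Vv_i$ and $(I-\Pi)v_i$ have squared sums $\lesssim\|z_0\|^2$. Applying $I-\Pi$ and the hypothesis gives the same bound for $G\Delta u_i$, and hence for $\Delta^2v_i$. Summation by parts, (8), and the Cauchy–Schwarz inequality now give

$$\sum_{i=1}^n\|\Delta v_i\|^2=\langle\Delta v_n,v_n\rangle-\langle\Delta v_1,v_0\rangle-\sum_{i=2}^n\langle\Delta^2v_i,v_{i-1}\rangle\lesssim\sqrt n\,\|z_0\|^2.$$

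Next, take the inner product of (6a) with $\Delta u_i$ and use convexity of $h$. For $i\ge2$,

$$\tfrac12\|\Delta u_i\|^2\le\tfrac12\|g_{i-1}\|^2+h(u_{i-1})-h(u_i)+\|G\Delta u_i\|\,\|v_{i-1}\|.$$

We have $\|g_i\|^2\le2\langle u_i,g_i\rangle$ and $h(u_1)\le\langle u_1,r_1\rangle$. Summing therefore gives $\sum_{i\le n}\|\Delta u_i\|^2\lesssim\sqrt n\,\|z_0\|^2$. Finally, $\Delta x_i=Vv_i$ is covered by (8). ■

An existing agent can simulate a relay as a virtual neighbor, so this hypothesis can be met without extra communication.

### B. Smooth Strongly Convex Costs

Suppose now that $R_k=0$, that $J_k$ is $\nu_k$-strongly convex, and that $\mathcal B\ne0$. Define

$$\delta=\max_k\delta_k,\qquad\nu=\min_k\nu_k,\qquad\kappa=\frac\delta\nu,\qquad\kappa_B=\frac{\|\mathcal B\|^2}{\lambda^+_{\min}(\mathcal B^{\mathsf T}\Pi\mathcal B)}.$$

**Theorem 4. (Linear convergence):** *In this setting, and under Assumptions 1–4, let $\sigma$ be the least nonzero singular value of $\Pi G$, and let*

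$$T=\frac{1+\|V^\dagger G\|^2}{\min_k\mu_k\nu_k}+\frac{\max_k\mu_k\delta_k}{\sigma^2}+\frac1\lambda.$$

*Let $\xi_\infty$ be the projection of $\xi_0$ onto $\mathcal S$. Then $\|\xi_i-\xi_\infty\|^2\le c\,2^{-i/(cT)}\operatorname{dist}(\xi_0)^2$, where $c$ depends only on $\epsilon$. The common step-sizes*

$$\mu=\frac1\delta\min\Big\{1,\sqrt{\kappa\lambda/\kappa_B}\Big\},\qquad\eta=\frac{\lambda}{2\mu\|\mathcal B\|^2}\tag{15}$$

*satisfy (4) with $\epsilon=0.1$ and give*

$$T\le4\Big(\kappa+\sqrt{\kappa\kappa_B/\lambda}+1/\lambda\Big).\tag{16}$$

*Proof:* Center the errors at $\xi_\infty$. Then $\mathcal S=\{(0,v,0):v=\Pi v,\ G^{\mathsf T}v=0\}$. Put

$$H=\Pi G,\quad\bar v_i=\Pi v_i,\quad v_i^\perp=v_i-\bar v_i,\quad\Gamma=\|V^\dagger G\|^2,\quad Z=\|z_0\|^2,$$

and let $\nu'=\min_k\mu_k\nu_k$ and $\delta'=\max_k\mu_k\delta_k$. The choice of center gives $\bar v_0\in\operatorname{range}H$. Since $\bar v_i-\bar v_{i-1}=Hu_i$, every $\bar v_i$ lies in this range. By (8), strong convexity, and cocoercivity,

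$$\sum_i\|u_i\|^2\lesssim Z/\nu',\qquad\sum_i\|g_i\|^2\lesssim\delta'Z,\qquad\sum_i\|v_i^\perp\|^2\lesssim Z/\lambda.$$

Equations (6b) and (6c) give $x_i=V^\dagger Gu_i-V^\dagger(v_i-v_{i-1})$ and $V^\dagger(x_i-x_{i-1})=v_i^\perp$. Summation by parts yields

$$\sum_{i=1}^n\|x_i\|^2=\sum_{i=1}^n\Big(\langle x_i,V^\dagger Gu_i\rangle+\langle v_i^\perp,v_{i-1}^\perp\rangle\Big)-\langle V^\dagger x_n,v_n\rangle+\langle V^\dagger x_0,v_0\rangle.$$

By Young's inequality, $\sum_i\|x_i\|^2\lesssim(\Gamma/\nu'+1/\lambda)Z\le TZ$.

For the consensus part, put $o_i=u_i+G^{\mathsf T}V^\dagger x_{i-1}$. For $i\ge1$, (6a) becomes $H^{\mathsf T}\bar v_i=o_i-o_{i+1}-g_i$. Take the inner product with $H^\dagger\bar v_i$ and sum by parts:

$$\sum_{i=1}^n\|\bar v_i\|^2=\sum_{i=1}^n\Big(\langle H^\dagger Hu_i,o_i\rangle-\langle H^\dagger\bar v_i,g_i\rangle\Big)-\langle H^\dagger\bar v_n,o_{n+1}\rangle+\langle H^\dagger\bar v_0,o_1\rangle.$$

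Young's inequality and (8) give

$$\sum_i\|\bar v_i\|^2\lesssim(1+\Gamma)\sum_i\|u_i\|^2+\sum_i\|x_i\|^2+\frac{\delta'}{\sigma^2}Z+\frac{1+\sqrt\Gamma}{\sigma}Z\lesssim TZ.$$

The last term was bounded using $\nu'\le\delta'$ and the arithmetic-geometric mean inequality.

Thus $\sum_i\|z_i\|^2\lesssim TZ$. One of the first $n$ iterates has $\|z_i\|^2\lesssim TZ/n$, so (9) gives $\|z_n\|^2\lesssim TZ/n$. The argument can be restarted at any time with the same center. The error therefore halves every $O(T)$ iterations, which proves the rate.

Under (15), we have $\mu\delta\le1$, $\|G\|^2=\lambda/2$, $\Gamma\le1/2$, and $\sigma^2=\lambda/(2\kappa_B)$. Substitution gives (4) and (16). ■

Under its rank condition, the analysis in [2] gives $O(\kappa\kappa'+1/\lambda)$ iterations per digit of accuracy (see [5, Table II]). Here $\kappa'\ge\kappa_B$ is the condition number of $\mathcal B\mathcal B^{\mathsf T}$. Bound (16) is never of larger order, and it is much smaller when $\kappa_B\gg1$ and $1/\lambda\ll\kappa\kappa_B$.

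For $E=1$, the communication lower bound of [6] for its class of first-order methods has order $\sqrt{\kappa\kappa_B/\lambda}$ per digit. Hence (3) attains that order whenever $\kappa_B\ge\max\{\kappa\lambda,1/(\kappa\lambda)\}$, without momentum or inner loops. It does not attain the optimal gradient count of [6].

## IV. Illustrative Examples

Consider Example 1 with step-sizes satisfying (4).

- If $\pi>1$, then $\mathcal T_2=\{0\}$. There is no resonance, and convergence is linear by Theorem 2.
- If $\pi=1$, then $\mathcal T_k=\mathbb R$ and $\mathcal U_k=\{0\}$. Resonance occurs exactly when $\mu_1=\mu_2$, and all other choices converge linearly.
- If $\pi>1$ and one agent holds both variables, then $\mathcal T_1=\mathbb R\times\{0\}$ and $\mathcal U_1=\{0\}\times\mathbb R$. Condition (10) holds with $\omega=\mu\eta$. The centralized iteration thus has nonconvergent trajectories for all these step-sizes.

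The next two examples show that the rates are sharp.

**Proposition 1.** *The exponent in (14) cannot be improved uniformly over problems, even with $\epsilon$, $\gamma$, and $\bar{\mathcal A}$ fixed.*

*Proof:* Take $K=2$, $E=1$, zero costs, $b=0$, unit step-sizes, $A_1=\frac12\mathbb 1\mathbb 1^{\mathsf T}$, $B_{1,1}=\beta$, and $B_{1,2}=0$. Then $V=I-\Pi$. With $s=1-e^{-t}$, recursion (6) has a nonzero complex solution $z_i=e^{ti}z_0$ whenever

$$2\cosh t-2+\frac{\beta^2}2\Big(1+\frac{s^2}{1+s^2}\Big)=0.$$

Put $t=\beta\varsigma$ and divide by $\beta^2$. This gives the analytic equation

$$\varsigma^2+\tfrac12+\beta^2\big(\varsigma^4/12+\varsigma^2/2\big)+O(\beta^3)=0.$$

By the implicit function theorem, it has a root $\varsigma=\mathrm j(2^{-1/2}+c\beta^2)+O(\beta^3)$ with $c$ real. Hence $|e^t-1|$ has order $\beta$, while $\operatorname{Re}t=O(\beta^4)$.

For $\beta=n^{-1/4}$ and large $n$, the mean squared residual over $n$ steps is at least a constant times $n^{-1/2}\|z_0\|^2$. The real or the imaginary part of the solution carries at least half of it. ■

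**Proposition 2.** *Let $E=1$ and $K\ge2$. Take any $A_1$ satisfying Assumption 2 with $\lambda\le1/2$, and any $\kappa,\kappa_B\ge1$. There is a quadratic problem with these constants such that, for all common step-sizes, the error recursion has an eigenvalue $\rho\ne1$ with*

$$1-|\rho|\le\frac{c}{\kappa+\sqrt{\kappa\kappa_B/\lambda}+1/\lambda},$$

*where $c$ is absolute. Under (2), it has an eigenvalue $\rho\ne1$ with $1-|\rho|\le4/(\kappa\kappa_B)$.*

*Proof:* Give every agent the Hessian $\operatorname{diag}(\nu,\delta,\nu,\delta)$. Give it the constraint matrix with rows $(1,0,0,0)$, $(0,\kappa_B^{-1/2},0,0)$, and $(0,0,0,0)$, and set $b=0$. The recursion splits along coordinates and eigenvectors of $\bar A_1$.

The two unconstrained coordinates give an eigenvalue with $|\rho|\ge1-2/\kappa$. The zero row gives one with $|\rho|=\sqrt{1-\lambda}\ge1-\lambda$.

For the second coordinate in the consensus direction, write $\rho=1-t$ and $\vartheta=\eta/(\delta\kappa_B)$. The characteristic equation is

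$$t^2-\mu\delta t+\mu\delta\vartheta(1-t)=0.$$

If $\mu\delta\ge4\vartheta$, it has a root in $(0,2\vartheta]$. Otherwise, the product of the two eigenvalues is $1-\mu\delta>1-4\vartheta$. In both cases, some eigenvalue satisfies $1-|\rho|\le4\vartheta$. This proves the statement under (2).

It remains to obtain the middle term. We may assume $\kappa\kappa_B\ge128$, since otherwise that term is at most $12/\lambda$. Put $t_0=8\sqrt{\lambda/(\kappa\kappa_B)}$, so that $t_0\le\min\{\sqrt\lambda,1/2\}$.

If $\eta<\nu\sqrt{\lambda\kappa\kappa_B}$, then $4\vartheta<t_0$ and we are done. Otherwise, use the first coordinate and the eigenvalue $a=1-\lambda$ of $\bar A_1$. The characteristic polynomial is

$$(\mu\nu-t)\big(at^2+\lambda(1-t)^2\big)-\mu\eta\,at(1-t).$$

It is positive at $t=0$, and at $t_0$ it is at most $2\mu\nu\lambda-\mu\eta t_0/4\le0$. So it has a root in $(0,t_0]$. ■

## V. Conclusion

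Under the local bound (4), resonance is the only obstruction to the convergence of dual coupled diffusion on convex problems with a saddle point. One relay or one strictly convex agent per sub-network removes it. So do generic primal step-sizes, when each constraint involves at least two agents. Sharp rates were obtained for networks with relays and for smooth strongly convex costs. We do not claim that (4) is the full stability region, and the tuning (15) requires global constants.

## Appendix A: Proof of Lemma 2

Write $\sqrt{1-t}=1-\sum_{n\ge1}c_nt^n$, where $c_n>0$ and $\sum_nc_n=1$. Put $\ell_n=2n$ for even $n$ and $\ell_n=1-2n$ for odd $n$. Define

$$X_0(\theta)=e^{\mathrm j\theta/2}\Big(1-\sum_{n\ge1}c_n\zeta^{\ell_n}\Big).$$

Since $\ell_n-\frac12=(-1)^n(2n-\frac12)$, a termwise comparison gives

$$\operatorname{Re}X_0=\operatorname{Re}\big[e^{\mathrm j\theta/2}\sqrt{1-\zeta^2}\big],\qquad\operatorname{Im}X_0=\operatorname{Im}\big[e^{\mathrm j\theta/2}\sqrt{1+\zeta^2}\big].$$

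Evaluating the principal square roots yields

$$X_0(\theta)=\sqrt{\sin\theta}+\mathrm j\sqrt{2\max\{-\cos\theta,0\}},\qquad0\le\theta\le\pi.$$

Moreover, $X_0(-\theta)=\overline{X_0(\theta)}$ and $X_0(2\pi-\theta)=-\overline{X_0(\theta)}$. Now set

$$X(\theta)=(1-\epsilon)X_0(\theta)+\tfrac\epsilon2X_0(\theta+\epsilon)+\tfrac\epsilon2X_0(\theta-\epsilon)-\epsilon^2\cos\tfrac\theta2,\qquad M=e^{-\mathrm j\theta/2}X.$$

The averaging multiplies the coefficient of $\zeta^\ell$ by $1-\epsilon+\epsilon\cos((\ell-\frac12)\epsilon)>0$. The last term contributes $-\frac{\epsilon^2}2(1+\zeta)$ to $M$. Hence $m_\ell\ge0$ for $\ell\ne0$, $m_1=\epsilon^2/2$, and $m_*=\epsilon\sqrt{\sin\epsilon}-\epsilon^2>0$. It follows that $m_0>0$ and

$$P=m_*+\sum_{\ell\ne0}m_\ell(1-\cos\ell\theta)\ge m_*.$$

By symmetry, we may take $\theta\in[0,\pi]$. Write $X=\alpha+\mathrm j\beta$ and $t=-\cos\theta$, so that $q=2+2t$. Direct calculation gives

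$$Q=2\beta\sin\tfrac\theta2,\qquad|\bar M\zeta-M|=2|\beta|,\qquad qP-2Q=2\sin\theta\,\big(\alpha\sin\tfrac\theta2-\beta\cos\tfrac\theta2\big).$$

The formula for $X_0$ gives $0\le\beta\le\sqrt{2\max\{t+\epsilon,0\}}$. Thus $Q\ge0$, and $Q=0$ when $q\le2(1-\epsilon)$. The inequality $2Q\le qP$ is immediate in that range, and also at $\theta=\pi$.

In the remaining range, $t>-\epsilon$ and $\theta<\pi$. There we have $\operatorname{Re}[X_0(\theta+\epsilon)+X_0(\theta-\epsilon)]\ge0$. Indeed, both terms are nonnegative if $\theta+\epsilon\le\pi$. Otherwise their sum is $\sqrt{\sin(\epsilon+\pi-\theta)}-\sqrt{\sin(\epsilon-\pi+\theta)}\ge0$.

Also, $\cos\frac\theta2=\sin\theta/\sqrt q\le\sqrt{\sin\theta}$ in this range. Therefore $\alpha\ge0.89\sqrt{\sin\theta}$, and

$$\alpha^2\tan^2\tfrac\theta2\ge0.79\,\frac{(1+t)^2}{\sin\theta}\ge0.79(1+2t)\ge2t+0.2\ge\beta^2.$$

This proves $2Q\le qP$. Finally, $|\bar M\zeta-M|^2=4Q^2/q\le2PQ$ for $\theta\ne0$, and both sides vanish at $\theta=0$. ■

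## Appendix B: Proof of Lemma 3

For $\tau>0$, consider the damped system with input $d_i=(d_i^u,d_i^v,d_i^x)$:

$$\begin{aligned}
(1+\tau)u_i-u_{i-1}+g_{i-1}+r_i+G^{\mathsf T}v_{i-1}&=d_i^u,\\
(1+\tau)v_i-v_{i-1}-Gu_i+Vx_i&=d_i^v,\\
(1+\tau)x_i-x_{i-1}-Vv_i&=d_i^x.
\end{aligned}\tag{17}$$

All signals are zero for $i\le0$. The first line is a proximal step. The other two invert $(1+\tau)I$ plus a skew-symmetric matrix. The solution is therefore unique and causal, and for an absolute constant $c$,

$$\|z_i\|\le\frac{c}{1+\tau}\big(\|z_{i-1}\|+\|d_i\|\big).\tag{18}$$

Introduce the nonnegative Bregman terms

$$\mathrm{Br}_h(a;i)=h(a)-h(u_i)-\langle r_i,a-u_i\rangle,$$

and define $\mathrm{Br}_f(a;i)$ in the same way with $f$ and $g_i$. Let

$$\mathcal D=\sum_i\Big(\tau\|z_i\|^2+\langle u_i,g_i+r_i\rangle+\|x_i-x_{i-1}\|^2+\mathrm{Br}_f(u_i;i-1)+\mathrm{Br}_h(u_{i-1};i)\Big).$$

**Step 1: An estimate for square-summable solutions.** Suppose $d,z\in\ell^2$. Then $g,r\in\ell^2$. We show that

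$$\mathcal D\le c\min\Big\{\|d\|_{\ell^2}\big(\|z\|_{\ell^2}+\|d\|_{\ell^2}\big),\ \|d\|_{\ell^1}\big(\|z\|_{\ell^\infty}+\|d\|_{\ell^1}\big)\Big\},\tag{19}$$

where $c$ depends only on $\epsilon$ and an upper bound for $\tau$.

Write $\hat u=\sum_iu_i\zeta^i$, and similarly for the other signals. Let $s=1-\zeta+\tau$ and $N=M\bar\zeta$, and let $\int$ denote the average over $\theta$. Multiplying the transformed first line of (17) by $(M\hat u)^*$ gives

$$(Q+\tau P)\|\hat u\|^2+\operatorname{Re}\big[\bar M\zeta\,\hat u^*\hat g+\bar M\hat u^*\hat r+N\hat v^*G\hat u\big]=\operatorname{Re}\big[\bar M\hat u^*\hat d^u\big].\tag{20}$$

*The network term.* The other two lines give

$$G\hat u+\hat d^v=s\hat v+V\hat x,\qquad\hat v^*V\hat x=\bar s\|\hat x\|^2-(\hat d^x)^*\hat x.$$

We use the following elementary relations:

$$\operatorname{Re}[Ns]=\tau(P-Q)-Q,\qquad\operatorname{Re}[N\bar s]=(q+\tau)(P-Q)+Q,$$

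$$|s|^2\ge q(1+\tau),\qquad2\operatorname{Re}[s^2]\ge q(q-2+2\tau).$$

Up to terms containing $\hat d$, we obtain

$$\begin{aligned}
\operatorname{Re}[N\hat v^*G\hat u]&=\operatorname{Re}[Ns]\,\|\hat v\|^2+\operatorname{Re}[N\bar s]\,\|\hat x\|^2,\\
\|G\hat u\|^2&\ge|s|^2\|\hat v\|^2+2\operatorname{Re}[s^2]\,\|\hat x\|^2.
\end{aligned}$$

Add $Q/q$ times the second relation to the first, with $Q/q=0$ at $\theta=0$. Again up to terms containing $\hat d$,

$$\operatorname{Re}[N\hat v^*G\hat u]+\frac Qq\|G\hat u\|^2\ge\tau P\|\hat v\|^2+(qP-Q+\tau P)\|\hat x\|^2.\tag{21}$$

By (7), $qP-Q\ge m_*q/2$.

The omitted terms and the right side of (20) are combinations of

$$\bar M\hat u^*\hat d^u,\quad N\hat v^*\hat d^v,\quad N(\hat d^x)^*\hat x,\quad\frac Qq\bar s(\hat d^x)^*\hat x,\quad\frac Qq(\hat d^v)^*G\hat u,\quad\frac Qq\|\hat d^v\|^2.$$

Each scalar coefficient has an absolutely summable Fourier series. For $Q/q$, this holds because $1/q$ agrees with a smooth periodic function on the support of $Q$. By Parseval's identity, the integrals of these terms are bounded by the right side of (19).

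*The cost terms.* The sequences $f(u_i)$ and $h(u_i)$ are summable, so their shifted sums cancel. Hence

$$\int\operatorname{Re}[\bar M\hat u^*\hat r]=m_*\sum_i\langle u_i,r_i\rangle+\sum_{\ell\ne0}m_\ell\sum_i\mathrm{Br}_h(u_{i-\ell};i),\tag{22}$$

$$Y:=\int\operatorname{Re}[M\hat u^*\hat g]=m_*\sum_i\langle u_i,g_i\rangle+\sum_{\ell\ne0}m_\ell\sum_i\mathrm{Br}_f(u_{i+\ell};i).\tag{23}$$

Blockwise smoothness gives $\langle u_i,g_i\rangle\ge\|g_i\|^2_{L^{-1}}$ and $\mathrm{Br}_f(u_{i+\ell};i)\ge\frac12\|g_{i+\ell}-g_i\|^2_{L^{-1}}$. Thus $Y\ge\int P\|\hat g\|^2_{L^{-1}}$. By (7) and Young's inequality,

$$\big|(\bar M\zeta-M)\hat u^*\hat g\big|\le(1-\epsilon)P\|\hat g\|^2_{L^{-1}}+\frac{Q}{2(1-\epsilon)}\|\hat u\|_L^2.$$

Consequently,

$$\int\operatorname{Re}[\bar M\zeta\,\hat u^*\hat g]\ge\epsilon Y-\int\frac{Q}{2(1-\epsilon)}\|\hat u\|_L^2.\tag{24}$$

Integrate (20) and insert (21)–(24). Apart from $\tau P\|\hat u\|^2$, the terms quadratic in $\hat u$ are

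$$Q\Big(\|\hat u\|^2-\frac{\|\hat u\|_L^2}{2(1-\epsilon)}-\frac{\|G\hat u\|^2}{q}\Big).$$

This expression is nonnegative by (4), since $q\ge2(1-\epsilon)$ wherever $Q\ne0$. The remaining terms dominate a positive multiple of $\mathcal D$, because $m_*,m_1>0$. This proves (19).

**Step 2: Square-summable inputs give square-summable solutions.** By (18), this holds for all large $\tau$. On a compact interval of positive values of $\tau$, (19) gives one constant $C$ such that $\|z\|_{\ell^2}\le C\|d\|_{\ell^2}$ whenever $z\in\ell^2$.

Suppose the claim holds at a point $\tau$ of this interval, and let $C|\tau-\tau'|<1$. A solution for $\tau'$ is a solution for $\tau$ with input $d+(\tau-\tau')z$. Truncate that input after time $n$ and use causality:

$$\|z\|_{\ell^2[1,n]}\le C\|d\|_{\ell^2}+C|\tau-\tau'|\,\|z\|_{\ell^2[1,n]}.$$

Thus $z\in\ell^2$. Finitely many such moves reach any $\tau>0$.

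**Step 3: A bound independent of $\tau$.** Let $\tau\le1$, and let $d$ be supported at $i=1$. Define

$$\Theta_i=\|u_i\|^2+\|v_i\|^2-\langle v_i,Gu_i\rangle+\tfrac12\|x_i\|^2+\tfrac12\|x_{i-1}\|^2.$$

Since $\|G\|^2\le2$, we have $\Theta_i\ge\frac14\|z_i\|^2$.

For $i\ge3$, take inner products of the first two lines of (17) with $u_i+u_{i-1}$ and $v_i+v_{i-1}$. The third line gives $V(v_i+v_{i-1})=x_i-x_{i-2}+\tau(x_i+x_{i-1})$. Adding the results and dropping nonnegative terms, we find

$$\Theta_i-\Theta_{i-1}\le\tfrac\tau4\|z_{i-1}\|^2-\langle g_{i-1},u_i\rangle-\langle r_i,u_{i-1}\rangle.$$

Convexity and nonnegativity of $f$ and $h$ give

$$-\langle g_{i-1},u_i\rangle\le\mathrm{Br}_f(u_i;i-1),\qquad-\langle r_i,u_{i-1}\rangle\le\mathrm{Br}_h(u_{i-1};i).$$

Summing, and using (18) for $i=1,2$, we obtain $\|z\|_{\ell^\infty}^2\lesssim\|d_1\|^2+\mathcal D$. Both sides are finite by Step 2. Combining this with the second bound in (19) gives

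$$\|z\|_{\ell^\infty}^2+\mathcal D\lesssim\|d_1\|^2.\tag{25}$$

**Step 4: Removing the damping.** Given the initial error $z_0$ of (6), choose

$$d_1=\big(u_0-\nabla f(u_0)-G^{\mathsf T}v_0,\ v_0,\ x_0\big),$$

so that $\|d_1\|\lesssim\|z_0\|$. At $\tau=0$, system (17) reproduces (6) for $i\ge1$. For each fixed $i$, the quantities $z_i$, $g_i$, and $r_i$ are continuous in $\tau\ge0$. Let $\tau\to0$ in (25) and apply Fatou's lemma. Since $Vv_i=x_i-x_{i-1}$ in (6), this proves (8). ■
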